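\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The Mirror Langevin Algorithm Can Have Exponentially Large Bias above Step Size $2m/M^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tao, Vempala and Wibisono (2022) proved that the Mirror Langevin Algorithm (MLA) has vanishing bias in the Wasserstein distance of the dual space. They assume that the dual drift is $m$-monotone and $M$-Lipschitz, and that the mirror map has modified self-concordance parameter $\alpha<m$. Their mixing time is quadratic in $\kappa=M/m$, whereas mirror descent and the Euclidean Langevin algorithm have linear dependence. We show that in their setting, for $\kappa\ge 8$ and unrestricted dimension, the quadratic dependence is necessary. For every $\alpha\in(0,m)$ we construct targets on a half-space for which any fixed step size above $2m/M^2$ gives a bias exponential in the dimension, even when MLA starts at the target. The constant is sharp as $\alpha/m\to0$, although for $\alpha=0$ the critical step size is $2/M$. We also show that, from a worst-case start, no deterministic step size schedule reduces the distance from $R$ to $\epsilon$ in fewer than order $\kappa^2\log(R/\epsilon)$ steps. Here distances are in the natural unit of the problem, $R\ge8$ and $\epsilon\le1$. We prove a matching upper bound when $\alpha\le m/2$ and $\epsilon\ge\kappa^{-1/2}$.
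\end{abstract}

\section{Introduction}

Consider the task of drawing a sample from a density $\nu\propto e^{-f}$ on a convex domain $\X\subseteq\R^d$. When $\X=\R^d$ and $f$ is $m$-strongly convex and $M$-smooth, the cost of the Unadjusted Langevin Algorithm (ULA) is governed by the condition number $\kappa=M/m$. Any step size $h\le1/M$ can be used, and the Wasserstein bias is then at most $6hM\sqrt{d/m}$ \citep{PW26}. The resulting mixing time is linear in $\kappa$, as for gradient descent.

In optimization, this linear dependence survives a change of geometry. If smoothness and strong convexity are measured relative to a convex function $\phi$, mirror descent still converges with step size $1/M$ at rate $1-1/\kappa$ \citep{LFN18}. One would hope for the same from the Mirror Langevin Algorithm (MLA) of \citet{ZPFP20}. It adds Gaussian noise of covariance $2h\nabla^2\phi$ to each mirror descent step, and its continuous-time limit has good convergence properties \citep{C20}.

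The known guarantees leave this open. \citet{ZPFP20} allow steps of order $1/M$, but only when the Hessians of $f$ and $\phi$ nearly commute, and their bias bound does not vanish with $h$. \citet{LTVW22} proved that the bias vanishes and removed the commutator assumption. Their theorem, however, needs steps of order $1/M^2$ and gives a mixing time $\tilde O(\kappa^2d/\epsilon^2)$. (Here $\phi$ is scaled so that $m=1$, and its modified self-concordance parameter is $\alpha\le1/2$.) The closest lower bound we know is due to \citet{WWZ26}. They show that MLA with bounded steps needs $\Omega(\kappa)$ iterations, in fixed dimension and in the primal and intrinsic Wasserstein distances.

There is a reason to suspect that the extra factor $\kappa$ comes from the proof. For general monotone vector fields, Euler steps are known to need order $\kappa^2$ iterations, and the hard instances are rotations; see for example \citet{AMLG20}. But the Jacobian of a mirror drift has real eigenvalues in $[m,M]$, so rotations do not occur.

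In this paper we show that the factor $\kappa^2$ is nevertheless necessary, under the assumptions and in the distance of \citet{LTVW22}, when $\kappa\ge8$ and the dimension is allowed to grow. For any $\alpha>0$, a fixed step size above $2m/M^2$ can produce a bias exponential in $d$ (Theorem~\ref{Thm:Bias}). From a worst-case start, deterministic step size schedules do not avoid the factor $\kappa^2$ (Theorem~\ref{Thm:Iter}). Conversely, the bias is controlled in all dimensions for every $h<2(m-\alpha)/M^2$ (Theorem~\ref{Thm:Upper}).

The construction has two parts. The first is a Gaussian block whose drift is close to a triangular Toeplitz matrix. Its spectrum is real, but it imitates a rotation for a long time, so Euler steps amplify one input direction exponentially. The noise of this block is too small in that direction to matter. The second part is a single logarithmic barrier. A Gaussian step occasionally overshoots in its dual coordinate, and the overshoot enters the block in the amplified direction.

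Both ingredients have precedents. That non-normal Toeplitz matrices follow their symbol rather than their spectrum, and that this restricts step sizes, is classical \citep{RT92,ReT92}. The interplay of transient growth with a nonlinearity is familiar in fluid mechanics \citep{TTRD93}. In optimization, \citet{G26} studies transient growth of non-normal updates, and \citet{VSSK26} study exponential sensitivity of mirror descent to its initialization. \citet{HJK11} showed that rare Gaussian increments can destroy the moments of an Euler scheme with superlinear coefficients. In our examples the coefficients are globally Lipschitz, and the diffusion is both reversible and contractive.

\section{Algorithm and Problem Set-Up}

\subsection{Problem set-up}

Let $\X\subseteq\R^d$ be open and convex, let $f,\phi\in C^3(\X)$, and let $\nu\propto e^{-f}$ be a probability density. We take $\phi$ to be of Legendre type, with $\nabla^2\phi\succ0$ and $\nabla\phi(\X)=\R^d$. The inverse of the mirror map $\nabla\phi$ is $\nabla\phi^*$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. For $u\in\R$, let $u^\pm=\max\{\pm u,0\}$.

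\subsection{Mirror Langevin Algorithm in the dual space}

For $y=\nabla\phi(x)$, put $g(y)=\nabla f(x)$, and let $A(y)$ satisfy $A(y)A(y)^\top=\nabla^2\phi(x)$. The {\bf Mirror Langevin Algorithm} is
\begin{align}\label{Eq:MLA}
y_{k+1}=y_k-h\,g(y_k)+\sqrt{2h}\,A(y_k)z_k,\qquad x_k=\nabla\phi^*(y_k),
\end{align}
with independent standard Gaussian vectors $z_k$. A {\em schedule} replaces $h$ in step $k$ by a deterministic number $h_k>0$. We denote the law of $x_k$ by $\rho_k$, and always assume $\E\|y_0\|^2<\infty$. The recursion discretizes the {\bf Mirror Langevin Dynamics (MLD)}
\[
dY_t=-g(Y_t)\,dt+\sqrt2\,A(Y_t)\,dW_t .
\]
When it does not explode, this diffusion is reversible with respect to $\tilde\nu=(\nabla\phi)_\#\nu$ \citep{K78}.

\subsection{Wasserstein distance and its scale}\label{Sec:Scale}

Following \citet{ZPFP20} and \citet{LTVW22}, we measure error by
\[
W_{2,\phi}(\rho,\nu)=W_2\big((\nabla\phi)_\#\rho,\ \tilde\nu\big).
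\]
The size of the noise is described by
\[
S=\E_\nu[\Tr\nabla^2\phi],
\]
which equals $d$ for ULA. Replacing $(\phi(x),f(x))$ by $(\phi(sx),f(sx))$ multiplies the dual iterates, the distance $W_{2,\phi}$ and $\sqrt S$ by $s$. It does not change the parameters $\alpha,m,M$ below. Hence every example can be normalized to have $S=d$.

\section{Main Result: Lower Bounds for MLA}

We work under the three assumptions of \citet{LTVW22}, required for all $y,y'\in\R^d$.
\begin{enumerate}
\item[{\bf (A1)}] {\bf Modified self-concordance:} $\|A(y')-A(y)\|_{\HS}\le\sqrt\alpha\,\|y'-y\|$.
\item[{\bf (A2)}] {\bf Relative smoothness:} $\|g(y')-g(y)\|\le M\|y'-y\|$.
\item[{\bf (A3)}] {\bf Relative strong convexity:} $\langle g(y')-g(y),y'-y\rangle\ge m\|y'-y\|^2$.
\end{enumerate}
For $0\le\alpha<m\le M$, let $\Cl_d(\alpha,m,M)$ be the class of pairs $(\phi,f)$ in dimension $d$ that satisfy them. Write $\kappa=M/m$ and $\beta=m-\alpha$, and let $y^*$ be the zero of $g$.

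In this class MLD contracts in mean square at rate $\beta$ \citep{LTVW22}, so $\tilde\nu$ has a finite second moment and $S<\infty$. For $Y\sim\tilde\nu$, It\^o's formula at stationarity and {\bf (A3)} give
\begin{align}\label{Eq:Stat}
\E[g(Y)]=0,\qquad \E\langle g(Y),Y\rangle=S,\qquad \E\|Y-y^*\|^2\le S/m .
\end{align}
Thus $\sqrt{S/m}$ is the natural unit of distance. Our main result says that MLA can be exponentially many units away from its target.

\begin{theorem}\label{Thm:Bias}
For each $\theta\in(0,1]$ there is $c>0$, depending only on $\theta$, with the following property. Let $0<\alpha<m$, $\kappa\ge8$ and $d\ge3$. There is a pair $(\phi,f)\in\Cl_d(\alpha,m,M)$ with $S=d$ such that, for every step size
\[
h\ge(1+\theta)\frac{2m}{M^2}
\]
and every initial law, including $\rho_0=\nu$,
\begin{align}\label{Eq:Tail}
\liminf_{k\to\infty}\ \Pr\Big[\|y_k-y^*\|\ge c\,\kappa^{-3}e^{chMd}\sqrt{d/m}\Big]\ \ge\ e^{-900/(\alpha h)} .
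\end{align}
Consequently,
\begin{align}\label{Eq:Bias}
\liminf_{k\to\infty}W_{2,\phi}(\rho_k,\nu)\ \ge\ \Big(c\,\kappa^{-3}e^{chMd-450/(\alpha h)}-1\Big)\sqrt{d/m}.
\end{align}
The domain is the half-space $\{x_1>0\}$, and each of $\phi$ and $f$ is a quadratic polynomial minus a positive multiple of $\log x_1$.
\end{theorem}

The next result rules out varying the step size, or stopping before the bias builds up. It uses a worst-case starting point. As in the lower bounds of \citet{N04}, the dimension grows linearly with the number of iterations.

\begin{theorem}\label{Thm:Iter}
Let $\kappa\ge8$ and $N\ge1$. In each case below there are a pair $(\phi,f)$ with $S=d$ and a unit vector $\omega$ such that the bound holds for MLA started at $y_0=y^*+R\omega$, for every $R>0$, every schedule and every $k\le N$.
\begin{enumerate}
\item[(i)] Given $\theta\in(0,1]$, a quadratic pair in $\Cl_d(0,m,M)$ with $d=O_\theta(N+\kappa)$:
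\[
W_{2,\phi}(\rho_k,\nu)\ge\frac R3\Big(1-\frac{1+\theta}{\kappa^2}\Big)^{k/2}.
\]
\item[(ii)] Given $0<\alpha<m$, a pair in $\Cl_d(\alpha,m,M)$ with $d=O(N+\kappa)$:
\[
W_{2,\phi}(\rho_k,\nu)\ge\frac R5\,e^{-18k/K}-\sqrt{d/m},\qquad K=\max\Big\{\frac{M^2}{m\beta},\frac{m^2}{\beta^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

To see how sharp these bounds are, we extend the upper bound of \citet{LTVW22}, using a decomposition of the drift error due to \citet{PW26}.

\begin{theorem}\label{Thm:Upper}
Let $(\phi,f)\in\Cl_d(\alpha,m,M)$ and $0<h<2\beta/M^2$, and put $\lambda=2\beta-M^2h$. Then for all $k\ge0$,
\[
W_{2,\phi}(\rho_k,\nu)\le(1-\lambda h)^{k/2}\,W_{2,\phi}(\rho_0,\nu)+\frac{20\sqrt S}{\lambda}\big(m\sqrt h+M^{3/2}h\big).
\]
\end{theorem}

Call a step size {\em stable} for $(\alpha,m,M)$ if $\limsup_kW_{2,\phi}(\rho_k,\nu)/\sqrt{S/m}$ is bounded over all dimensions, all pairs in $\Cl_d(\alpha,m,M)$ and all starting points. Let $h_*$ be the supremum of the stable step sizes.

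\begin{corollary}\label{Cor:Step}
Let $\kappa\ge8$.
\begin{enumerate}
\item[(i)] If $0<\alpha<m$, then $\dfrac{2\beta}{M^2}\le h_*\le\min\Big\{\dfrac{2m}{M^2},\dfrac{2\beta}{m^2}\Big\}$.
\item[(ii)] If $\alpha=0$, then $h_*=2/M$.
\item[(iii)] Let $0<\alpha\le m/2$ and $0<\Gamma\le2M$. Restrict the class to pairs whose commutator satisfies $\|[\nabla^2f,(\nabla^2\phi)^{-1}]\|\le\Gamma$ everywhere. Then $h_*=\Theta(\min\{1/M,\ m/\Gamma^2\})$.
\end{enumerate}
\end{corollary}

Let $N_*(R,\epsilon)$ be the number of iterations that the best schedule needs to reach $W_{2,\phi}(\rho_k,\nu)\le\epsilon\sqrt{S/m}$. We take the worst case over all dimensions, all pairs in $\Cl_d(\alpha,m,M)$ and all $\rho_0$ with $W_{2,\phi}(\rho_0,\nu)\le R\sqrt{S/m}$. The schedule may depend on the pair and on $\rho_0$.

\begin{corollary}\label{Cor:Mix}
Let $0\le\alpha\le m/2$, $\kappa\ge8$, $R\ge8$ and $0<\epsilon\le1$. For absolute constants $c,C>0$,
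\[
c\,\kappa^2\log\frac R\epsilon\ \le\ N_*(R,\epsilon)\ \le\ C\Big(\kappa^2+\frac{\kappa^{3/2}}{\epsilon}+\frac1{\epsilon^2}\Big)\log\frac R\epsilon .
\]
In particular, $N_*(R,\epsilon)=\Theta(\kappa^2\log(R/\epsilon))$ when $\epsilon\ge\kappa^{-1/2}$.
\end{corollary}

\subsection{Discussion of result}

For $\alpha\le m/2$, the corollaries show that the power of $\kappa$ in \citet{LTVW22} is optimal, both in the maximum step size and in the mixing time at fixed relative accuracy. As $\alpha/m\to0$, the threshold is $2m/M^2$ to leading order. The contraction factor $(1-\beta^2/M^2)^{1/2}$ that Theorem~\ref{Thm:Upper} gives at $h=\beta/M^2$ also matches Theorem~\ref{Thm:Iter}(i) in this limit.

The critical step size is discontinuous at $\alpha=0$: an arbitrarily small positive $\alpha$ reduces it by a factor $\kappa$. Part (iii) of Corollary~\ref{Cor:Step} locates the cause in the commutator. \citet{ZPFP20} need $\Gamma=O(m)$. We find that steps of order $1/M$ remain stable exactly as long as $\Gamma=O(\sqrt{mM})$.

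The dimension needed in Theorem~\ref{Thm:Bias} is polynomial. The bound \eqref{Eq:Bias} is large throughout the stated range of $h$ once $d\ge C_\theta\,\kappa^3m/\alpha$. The probability in \eqref{Eq:Tail} is small, but it does not depend on $d$. For fixed $h$, take a product of $\lceil5e^{900/(\alpha h)}\rceil$ copies of the example and a deterministic start. The product lies in the same class, and its late iterates are $e^{\Omega(d)}$ units from $y^*$ with probability at least $0.99$.

\citet{AC21} proposed to follow each mirror descent step by an exact simulation of $dZ_t=\sqrt2A(Z_t)\,dW_t$ for time $h$. \citet{LTVW22} showed that this is not needed for a vanishing bias. Our example shows that it can still increase the usable step size by a factor of order $\kappa$. The proof is in Appendix~\ref{App:AC}.

\begin{proposition}\label{Prop:AC}
On the pair constructed for Theorem~\ref{Thm:Bias}, the algorithm of \citet{AC21} satisfies $\limsup_kW_{2,\phi}(\rho_k,\nu)\le5\sqrt{d/m}$ for every $0<h\le1/M$.
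\end{proposition}

Finally, Theorem~\ref{Thm:Iter} depends on the choice of distance. Its Gaussian example contracts at the usual rate in a different, very ill-conditioned norm. Theorem~\ref{Thm:Bias} concerns the long-run behavior of the iterates, so it is not repaired by a better initialization or a longer run.

\section{Proof of main result}

We build the Gaussian block in Section~\ref{Sec:Block} and attach the barrier in Section~\ref{Sec:Barrier}. The theorems and corollaries follow in the remaining subsections. The lemmas are proved in Appendix~\ref{App:Lemmas}. For the constructions we fix $\theta\in(0,1]$ and $\kappa\ge8$, and put
\[
\tau=\frac{\theta}{100},\qquad\gamma=\tau m,\qquad h_\theta=(1+\theta)\frac{2m}{M^2}.
\]

\subsection{A non-normal drift}\label{Sec:Block}

Call $B\in\R^{n\times n}$ {\em feasible} if it has $n$ distinct real eigenvalues and
\[
\langle Bq,q\rangle\ge(m+\gamma)\|q\|^2\quad\text{for all }q\in\R^n,\qquad\|B\|\le M-\gamma .
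\]
Its eigenvalues then lie in $[m+\gamma,M-\gamma]$. Write $B=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and let $Q$ be any positive multiple of $VV^\top$. Then $Q\succ0$ and $BQ$ is symmetric. Hence
\begin{align}\label{Eq:Gauss}
\phi(\xi)=\tfrac12\xi^\top Q\xi,\qquad f(\xi)=\tfrac12\xi^\top BQ\xi
\end{align}
is a pair in $\Cl_n(0,m,M)$ with dual drift $g(w)=Bw$.

We obtain feasible matrices from a polynomial whose range nearly reaches a corner of the region $\{\re z\ge m,\ |z|\le M\}$.

\begin{lemma}\label{Lem:Poly}
There are a real polynomial $b$, of degree at most $r=r(\theta)$, and a point $\zeta_0$ with $|\zeta_0|=1$, such that
\begin{align*}
\re b(z)&\ge(1+2\tau)m, & |b(z)|&\le(1-\tau)M\qquad\text{for }|z|\le1,\\
\re b(\zeta_0)&=(1+2\tau)m, & |b(\zeta_0)|&\ge(1-4\tau)M .
\end{align*}
\end{lemma}

Small diagonal perturbations of the triangular Toeplitz matrix with symbol $b$ give the next two lemmas.

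\begin{lemma}\label{Lem:Gain}
There is $c=c(\theta)>0$ such that for every $n\ge1$, some feasible $B\in\R^{n\times n}$ satisfies
\[
\max_{j\ge0}\|(I-hB)^je_1\|\ge c\sqrt{hM}\,e^{chMn}\qquad\text{for all }h\in[h_\theta,2/M].
\]
\end{lemma}

\begin{lemma}\label{Lem:Sched}
For every $N\ge1$ there are $n=O_\theta(N+\kappa)$, a feasible $B\in\R^{n\times n}$, a unit vector $\omega\in\R^n$ and $\mu\in\mathbb C$ with $0<\re\mu\le(1+3\tau)m$ and $|\mu|\ge(1-5\tau)M$, such that for every schedule and every $k\le N$,
\[
\Big\|\prod_{j<k}(I-h_jB)\,\omega\Big\|\ge\frac13\prod_{j<k}|1-h_j\mu| .
\]
\end{lemma}

\subsection{Adding a logarithmic barrier}\label{Sec:Barrier}

Let $0<\alpha<m$, $a=\alpha/32$ and $n=d-2$. Take $B$ from Lemma~\ref{Lem:Gain}, and scale the associated $Q$ so that $\Tr Q\le m/d$. A parameter $\delta>0$ will be chosen last. Put
\[
\ell=\gamma\delta\,Q^{-1}e_1,\qquad m_\delta=m+\|\ell\|,\qquad\psi(x_1)=\frac\delta2x_1^2-\frac1a\log x_1 .
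\]
For $x=(x_1,\xi,x_d)\in(0,\infty)\times\R^n\times\R$, define
\begin{equation}\label{Eq:Pair}
\begin{aligned}
\phi(x)&=\psi(x_1)+\tfrac12\xi^\top Q\xi+\tfrac m2x_d^2,\\
f(x)&=m_\delta\big(\psi(x_1)+x_1\big)+\gamma\delta\big(\tfrac12x_1^2-x_1\xi_1\big)+\tfrac12\xi^\top BQ\xi+\tfrac{Mm}2x_d^2 .
\end{aligned}
\end{equation}
The dual variable is $y=(u,w,v)=(\psi'(x_1),Q\xi,mx_d)$, and it ranges over $\R^d$. Solving for $x_1$ gives
\[
\delta x_1=s_\delta(u),\qquad\frac1{ax_1}=s_\delta(-u),\qquad\text{where }s_\delta(u)=\tfrac12\Big(u+\sqrt{u^2+4\delta/a}\Big).
\]
Note that $0<s_\delta'<1$ and $0\le s_\delta(u)-u^+\le\sqrt{\delta/a}$. Differentiating \eqref{Eq:Pair},
\begin{equation}\label{Eq:gA}
\begin{aligned}
g(y)&=\big(m_\delta(u+1)+\gamma s_\delta(u)-\langle\ell,w\rangle,\ \ Bw-\gamma s_\delta(u)e_1,\ \ Mv\big),\\
A(y)&=\diag\Big(\sqrt{\delta+a\,s_\delta(-u)^2},\ \ Q^{1/2},\ \ \sqrt m\Big).
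\end{aligned}
\end{equation}

\begin{lemma}\label{Lem:Class}
For all small enough $\delta$, the pair \eqref{Eq:Pair} lies in $\Cl_d(\alpha,m,M)$. Moreover, $\|\ell\|\le\gamma$ and $m\le S\le3m$, and with $y^*=(u^*,w^*,0)$,
\begin{align}\label{Eq:Psi}
\psi''(x_1)\le\frac m{16}\big((u-u^*)^2+12\big).
\end{align}
\end{lemma}

Setting $\delta=0$ in \eqref{Eq:gA} gives a chain in which the first coordinate evolves on its own:
\begin{equation}\label{Eq:Limit}
\begin{aligned}
\bar u_{k+1}&=T(\bar u_k)+\sqrt{2ah}\,\bar u_k^-\,z_k^u,\qquad T(u)=u-hm(u+1)-h\gamma u^+,\\
\bar w_{k+1}&=(I-hB)\bar w_k+h\gamma\,\bar u_k^+e_1+\sqrt{2h}\,Q^{1/2}z_k^w .
\end{aligned}
\end{equation}
We run it from $(u_0,w_0)$, with $z_k^u$ and $z_k^w$ the corresponding components of $z_k$. In continuous time, the first coordinate would never leave the negative half-line. The discrete chain can jump out of it, and each such jump feeds the direction $e_1$.

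\begin{lemma}\label{Lem:Jump}
Let $0<h\le2/M$. Then $\limsup_k\E(\bar u_k+1)^2\le1/13$. For each $j\ge0$, all large enough $k$ and every $w\in\R^n$,
\[
\Pr\Big[\|\bar w_k-w\|\ge\tfrac12h\gamma\,\|(I-hB)^je_1\|\Big]\ge\tfrac14e^{-26/(ah)} .
\]
\end{lemma}

\begin{lemma}\label{Lem:Compare}
There are $C,\delta_0>0$, independent of $h\in[h_\theta,2/M]$ and of the initial law, such that $\limsup_k\|w_k-\bar w_k\|_{L^2}\le C\sqrt\delta$ for all $0<\delta\le\delta_0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{Thm:Bias}: Exponential bias}

\begin{proof}
By Section~\ref{Sec:Scale}, it is enough to prove \eqref{Eq:Tail} for the pair \eqref{Eq:Pair}, with $\sqrt{S/m}\le\sqrt3$ in place of $\sqrt{d/m}$.

Suppose $h\ge2/M$. Then $v_{k+1}=(1-hM)v_k+\sqrt{2hm}\,z_k^v$ with $|1-hM|\ge1$. Given $v_0$, the variable $v_k$ is Gaussian with variance at least $2hmk$. So the probability in \eqref{Eq:Tail} tends to $1$.

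Suppose $h\in[h_\theta,2/M]$. Put
\[
K_h=h\gamma\max_{j\ge0}\|(I-hB)^je_1\|,\qquad p_h=\tfrac14e^{-26/(ah)}.
\]
On this interval $K_h\ge h_\theta\gamma$ and $p_h\ge p_{h_\theta}$. By Lemma~\ref{Lem:Compare} and Chebyshev's inequality, we can therefore fix one $\delta$ for which Lemma~\ref{Lem:Class} holds and
\[
\limsup_k\Pr\big[\|w_k-\bar w_k\|\ge K_h/4\big]\le p_h/2
\]
for all such $h$ and all initial laws. Apply Lemma~\ref{Lem:Jump} with the maximizing $j$ and $w=w^*$. Since $ah\le1/128$,
\[
\liminf_k\Pr\big[\|y_k-y^*\|\ge K_h/4\big]\ge p_h/2\ge e^{-27/(ah)}\ge e^{-900/(\alpha h)} .
\]
We have $hm\ge\kappa^{-2}$, $hM\ge\kappa^{-1}$ and $n\ge d/3$. Lemma~\ref{Lem:Gain} thus gives $K_h/4\ge\sqrt3\,c\,\kappa^{-3}e^{chMd}$ for some $c=c(\theta)>0$. This proves \eqref{Eq:Tail}.

By \eqref{Eq:Stat} and the triangle inequality,
\begin{align}\label{Eq:Tri}
W_{2,\phi}(\rho_k,\nu)\ge\|y_k-y^*\|_{L^2}-\sqrt{S/m},
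\end{align}
and \eqref{Eq:Bias} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Iter}: Arbitrary schedules}

\begin{proof}
The normalization $S=d$ can again be imposed at the end.

(i) Use the pair \eqref{Eq:Gauss} with $B,\omega,\mu$ from Lemma~\ref{Lem:Sched}. The dual target has mean $y^*=0$, while $\E y_k=R\prod_{j<k}(I-h_jB)\omega$. The Wasserstein distance is at least the distance between the means. For every real $h$,
\begin{align}\label{Eq:Factor}
|1-h\mu|^2\ge1-\frac{(\re\mu)^2}{|\mu|^2}\ge1-\Big(\frac{1+3\tau}{1-5\tau}\Big)^2\frac1{\kappa^2}\ge1-\frac{1+\theta}{\kappa^2}.
\end{align}
Lemma~\ref{Lem:Sched} now gives the claim.

(ii) Take the example of (i) with $\theta=1$. Add an independent coordinate $|x|<\pi/(2\alpha)$ with mirror function $\phi_0(x)=-\alpha^{-1}\log\cos(\alpha x)$ and potential $m\phi_0$. Its dual variable is $u=\tan(\alpha x)$, with $g(u)=mu$ and $A(u)=\sqrt{\alpha(1+u^2)}$. So the product lies in $\Cl_d(\alpha,m,M)$, and
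\begin{align}\label{Eq:Cos}
\E u_{k+1}^2=F_1(h_k)\,\E u_k^2+2\alpha h_k,\qquad F_1(h)=1-2\beta h+m^2h^2 .
\end{align}
Put $F_2(h)=|1-h\mu|^2$ and $\Pi_i=\prod_{j<k}F_i(h_j)$. Starting from $R(1,\omega)/\sqrt2$, we get
\[
\E\|y_k\|^2\ge\frac{R^2}{18}\max\{\Pi_1,\Pi_2\}.
\]
By \eqref{Eq:Tri}, it remains to show $\max\{\Pi_1,\Pi_2\}\ge e^{-35k/K}$. Let $s=\beta/m$, so that $K=\max\{\kappa^2/s,\,s^{-2}\}$.

If $s\ge1/2$, then $K\le2\kappa^2$, and \eqref{Eq:Factor} gives $\Pi_2\ge e^{-3k/\kappa^2}$, which suffices.

If $s<1/2$, write $t=mh$. From $F_1\ge1-\min\{2st,s^2\}$ we obtain $\Pi_1\ge e^{-2ks^2}$, and also
\[
\log F_1\ge-s\min\{4t,1\}\ge-s\log(1+8t).
\]
Next, $F_2\ge1-3t+0.9\kappa^2t^2$, and $F_2\ge31/32$ by \eqref{Eq:Factor}. Hence
\[
\frac{1+8t}{F_2}\le1+\frac{32}{31}\max_{t\ge0}\big(11t-0.9\kappa^2t^2\big)\le1+\frac{35}{\kappa^2}.
\]
Thus $\log F_1+s\log F_2\ge-35s/\kappa^2$ for all $h>0$, and
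\[
\max\{\Pi_1,\Pi_2\}\ge(\Pi_1\Pi_2^s)^{1/(1+s)}\ge e^{-35ks/\kappa^2}.
\]
The better of the two bounds is at least $e^{-35k/K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Upper}: Upper bound}

\begin{proof}
We use only that $0<\lambda\le2m$ and that, for all $y,y'$,
\begin{align}\label{Eq:OneStep}
\|y'-y-h(g(y')-g(y))\|^2+2\alpha h\|y'-y\|^2\le(1-\lambda h)\|y'-y\|^2 .
\end{align}
For $\lambda=2\beta-M^2h$ this follows from {\bf (A2)} and {\bf (A3)}. By {\bf (A1)} and synchronous coupling, one MLA step contracts $W_2$ by $(1-\lambda h)^{1/2}$. So we may assume $\rho_0=\nu$. We must then bound the distance by $20\Xi/\lambda$, where $\Xi=\sqrt S(m\sqrt h+M^{3/2}h)$.

\paragraph{Estimates at stationarity.}
Let $Y_t$ be a stationary solution of MLD, and let $P_t=e^{t\mathcal L}$ be its self-adjoint semigroup on $L^2(\tilde\nu;\R^d)$. For $F,F'$ in this space, reversibility gives
\begin{align}\label{Eq:Dir}
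\E\langle F(Y_t)-F(Y_0),F'(Y_t)-F'(Y_0)\rangle=2\langle F,(I-P_t)F'\rangle_{\tilde\nu}.
\end{align}
The identity map $\iota$ satisfies $P_t\iota-\iota=-\int_0^tP_sg\,ds$, so $\mathcal L\iota=-g$. By \eqref{Eq:Dir}, the spectral theorem and \eqref{Eq:Stat},
\[
\|Y_t-Y_0\|_{L^2}^2\le2t\langle\iota,g\rangle_{\tilde\nu}=2St .
\]
Then \eqref{Eq:Dir} and {\bf (A2)} give $\langle g,(I-P_t)\iota\rangle_{\tilde\nu}\le MSt$. Dividing by $t$ and letting $t\to0$ yields $\|g(Y_0)\|_{L^2}^2\le MS$.

\paragraph{Local error.}
Start MLA at $y_0=Y_0$ and drive it by the Brownian increments of $Y$. Put $\Delta_k=y_k-Y_{kh}$, $G_k=g(y_k)-g(Y_{kh})$ and $A_k=A(y_k)-A(Y_{kh})$. Then
\[
\Delta_{k+1}=\Delta_k-hG_k+\sqrt{2h}A_kz_k+D_k-E_k,
\]
where
\[
D_k=\int_{kh}^{(k+1)h}\!\big(g(Y_t)-g(Y_{kh})\big)dt,\qquad E_k=\sqrt2\int_{kh}^{(k+1)h}\!\big(A(Y_t)-A(Y_{kh})\big)dW_t .
\]
Following \citet{PW26}, let $\chi=h\varphi(-h\mathcal L)g$, where $\varphi(x)=(1-e^{-x})^{-1}-x^{-1}\in[\frac12,1]$ and $\varphi(0)=\frac12$. This function solves $(P_h-I)\chi=\int_0^h(P_t-I)g\,dt$. With $\chi_k=\chi(Y_{kh})$, the variable
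\[
H_k=D_k-(\chi_{k+1}-\chi_k)-E_k
\]
therefore has mean zero given the past up to time $kh$.

Since $\varphi\le1$, we have $\|\chi_k\|_{L^2}\le h\sqrt{MS}$ and, by \eqref{Eq:Dir}, $\|\chi_{k+1}-\chi_k\|_{L^2}\le hM\sqrt{2Sh}$. Also $\|D_k\|_{L^2}\le hM\sqrt{2Sh}$ and $\|E_k\|_{L^2}\le h\sqrt{2\alpha S}$. Hence
\[
\|\chi_k\|_{L^2}\le\Xi/M\le2\Xi/\lambda,\qquad\|H_k\|_{L^2}\le3\Xi\sqrt{h/m}.
\]

\paragraph{Global error.}
Let $a_k=\|\Delta_k\|_{L^2}$ and $b_k=\|\Delta_k-\chi_k\|_{L^2}$. We have
\[
\Delta_{k+1}-\chi_{k+1}=(\Delta_k-\chi_k-hG_k)+(\sqrt{2h}A_kz_k+H_k),
\]
and the two brackets are orthogonal in $L^2$. Expanding and using \eqref{Eq:OneStep},
\begin{align*}
b_{k+1}^2&\le b_k^2-\lambda ha_k^2+2hM\|\chi_k\|_{L^2}\,a_k+2\sqrt{2\alpha h}\,\|H_k\|_{L^2}\,a_k+\|H_k\|_{L^2}^2\\
&\le b_k^2-\lambda ha_k^2+11h\Xi a_k+18h\Xi^2/\lambda\\
&\le b_k^2-\tfrac12\lambda ha_k^2+79h\Xi^2/\lambda\\
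&\le(1-\tfrac14\lambda h)\,b_k^2+81h\Xi^2/\lambda .
\end{align*}
The last line uses $a_k^2\ge b_k^2/2-4\Xi^2/\lambda^2$. Since $b_0\le2\Xi/\lambda$, induction gives $b_k\le18\Xi/\lambda$. Hence $a_k\le20\Xi/\lambda$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{Cor:Step}]
(i) Theorem~\ref{Thm:Upper} gives the lower bound. Theorem~\ref{Thm:Bias} with $d\to\infty$ shows that no $h>2m/M^2$ is stable. For $h\ge2\beta/m^2$, the second moment in \eqref{Eq:Cos} diverges.

(ii) No $h\ge2/M$ is stable, because of the example $\phi=x^2/2$, $f=Mx^2/2$. Let $h<2/M$. Since $\alpha=0$, the Hessian $\nabla^2\phi=Q$ is constant and $S=\Tr Q$. The Jacobian $\nabla g=\nabla^2f\,Q^{-1}$ is similar to the symmetric matrix $Q^{-1/2}\nabla^2f\,Q^{-1/2}$, and {\bf (A2)} and {\bf (A3)} place its eigenvalues in $[m,M]$.

In the variable $Q^{-1/2}y$, MLA therefore applies a map with Lipschitz constant $q=\max\{|1-hm|,|1-hM|\}<1$ and adds Gaussian noise of covariance $2hI$. So it converges in $W_2$ to a stationary $y_\infty$. As a function of the standard Gaussian inputs, $Q^{-1/2}y_k$ is $\sqrt{2h/(1-q^2)}$-Lipschitz. The Gaussian Poincar\'e inequality gives
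\[
\sigma^2:=\E\|y_\infty-\E y_\infty\|^2\le\frac{2hS}{1-q^2}.
\]
Since $\E g(y_\infty)=0$, we have $m\|\E y_\infty-y^*\|\le\|g(\E y_\infty)\|\le M\sigma$. The bias is thus at most $(1+\kappa)\sigma+\sqrt{S/m}$, and $h$ is stable.

(iii) The commutator equals $\nabla g-\nabla g^\top$. Write $g(y')-g(y)=Gp$, where $p=y'-y$ and $G$ is the average of $\nabla g$ along the segment. Splitting $G$ into symmetric and antisymmetric parts gives
\[
\|Gp\|^2\le2M\langle Gp,p\rangle+\tfrac12\Gamma^2\|p\|^2 .
\]
For $h\le\min\{1/(4M),\,m/(2\Gamma^2)\}$ this yields \eqref{Eq:OneStep} with $\lambda=m/4$. The proof of Theorem~\ref{Thm:Upper} then shows that $h$ is stable.

Conversely, $h_*\le2/M$ as in (ii), which suffices if $\Gamma<16m$. If $\Gamma\ge16m$, apply Theorem~\ref{Thm:Bias} with $\Gamma/2$ in place of $M$. Those examples have commutator at most $\Gamma$, so $h_*\le8m/\Gamma^2$.
\end{proof}

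\begin{proof}[Proof of Corollary~\ref{Cor:Mix}]
Apply Theorem~\ref{Thm:Upper} with $mh=c_0\min\{\kappa^{-2},\epsilon\kappa^{-3/2},\epsilon^2\}$ for a small absolute constant $c_0$. Then $\lambda\ge m/2$, and the second term is at most $\frac\epsilon2\sqrt{S/m}$. The first term is equally small once $k\ge\frac4{mh}\log\frac{2R}\epsilon$.

For the lower bound, apply Theorem~\ref{Thm:Iter}(i) with $\theta=1$ and $N=N_*$, starting at distance $(R-1)\sqrt{S/m}$ from $y^*$. This start is allowed by \eqref{Eq:Stat}. We get $\epsilon\ge\frac R4e^{-2N_*/\kappa^2}$, which proves the claim since $R/\epsilon\ge8$.
\end{proof}

\section{Discussion}

Our results determine the dependence of MLA on $\kappa$ when $\alpha\le m/2$ and the relative accuracy is at least $\kappa^{-1/2}$. We do not claim that the dependence on $\epsilon$ in Corollary~\ref{Cor:Mix} is optimal at higher accuracy.

A gap remains when $M/m$ and $m/\beta$ are both large. The best contraction in Theorem~\ref{Thm:Upper} takes order $M^2/\beta^2$ steps to halve the initial distance, while Theorem~\ref{Thm:Iter}(ii) gives $\max\{M^2/(m\beta),m^2/\beta^2\}$. Each exponent is optimal on its own, but we do not know the joint dependence.

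It would also be useful to know the critical step size in a fixed dimension, and to find an inexpensive variant of MLA that tolerates steps of order $1/M$ on the whole class. Since the bias in our example is triggered by large Gaussian increments, truncating the noise is a natural candidate.

\begin{thebibliography}{99}

\bibitem[Ahn and Chewi(2021)]{AC21}
K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem[Azizian et~al.(2020)]{AMLG20}
W.~Azizian, I.~Mitliagkas, S.~Lacoste-Julien and G.~Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. \emph{AISTATS}, 2020.

\bibitem[Chewi et~al.(2020)]{C20}
S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, P.~Rigollet and A.~Stromme. Exponential ergodicity of mirror-Langevin diffusions. \emph{Advances in Neural Information Processing Systems} 33, 2020.

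\bibitem[Ghosh(2026)]{G26}
S.~Ghosh. Non-normal spectral signatures of instability in neural network training dynamics. arXiv:2605.23476, 2026.

\bibitem[Hutzenthaler et~al.(2011)]{HJK11}
M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proceedings of the Royal Society A} 467, 2011.

\bibitem[Kent(1978)]{K78}
J.~Kent. Time-reversible diffusions. \emph{Advances in Applied Probability} 10, 1978.

\bibitem[Li et~al.(2022)]{LTVW22}
R.~Li, M.~Tao, S.~S. Vempala and A.~Wibisono. The mirror Langevin algorithm converges with vanishing bias. \emph{Algorithmic Learning Theory}, 2022. arXiv:2109.12077.

\bibitem[Lu et~al.(2018)]{LFN18}
H.~Lu, R.~M. Freund and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization} 28, 2018.

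\bibitem[Nesterov(2004)]{N04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Pedrotti and Whalley(2026)]{PW26}
F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

\bibitem[Reddy and Trefethen(1992)]{ReT92}
S.~C. Reddy and L.~N. Trefethen. Stability of the method of lines. \emph{Numerische Mathematik} 62, 1992.

\bibitem[Reichel and Trefethen(1992)]{RT92}
L.~Reichel and L.~N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. \emph{Linear Algebra and its Applications} 162--164, 1992.

\bibitem[Trefethen et~al.(1993)]{TTRD93}
L.~N. Trefethen, A.~E. Trefethen, S.~C. Reddy and T.~A. Driscoll. Hydrodynamic stability without eigenvalues. \emph{Science} 261, 1993.

\bibitem[Vansover-Hager et~al.(2026)]{VSSK26}
S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg and T.~Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

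\bibitem[Wang et~al.(2026)]{WWZ26}
X.~Wang, Y.~Wang and L.~Zhu. Underdamped mirror Langevin algorithms. arXiv:2612.44991, 2026.

\bibitem[Zhang et~al.(2020)]{ZPFP20}
K.~S. Zhang, G.~Peyr\'e, J.~Fadili and M.~Pereyra. Wasserstein control of mirror Langevin Monte Carlo. \emph{Conference on Learning Theory}, 2020. arXiv:2002.04363.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas}\label{App:Lemmas}

\subsection{Proof of Lemma~\ref{Lem:Poly}: The symbol}

\begin{proof}
Choose $p$ so that $H=\sum_{j<p}\frac1{2j+1}\ge\pi/\tau$, and let $r=2p-1$. Consider the partial sum of the arctangent series,
\[
\Phi(z)=\sum_{j=0}^{p-1}\frac{(-1)^jz^{2j+1}}{2j+1},\qquad\text{so that}\qquad\Phi(ie^{ix})=i\sum_{j=0}^{p-1}\frac{e^{i(2j+1)x}}{2j+1}.
\]
The function $\sigma(x)=-\re\Phi(ie^{ix})$ has $\sigma(0)=0$ and $\sigma'(x)=\sin(2px)/(2\sin x)$. Let $x_0=\pi/(2p)$. On $[0,\pi/2]$, the integrals of $\sigma'$ over successive intervals of length $x_0$ alternate in sign and decrease in absolute value. Hence $0\le\sigma\le s:=\sigma(x_0)$ there. Since $\sigma(\pi-x)=\sigma(x)=-\sigma(-x)$, we have $|\sigma|\le s$ everywhere.

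Let $\zeta_0=ie^{ix_0}$. Term by term, $|\Phi(\zeta_0)-iH|\le px_0=\pi/2$, so also $s\le\pi/2$. Put $\Psi=(\Phi+s)/(H+s)$. By the maximum principle, $|\Psi|\le1$ and $0\le\re\Psi\le\tau$ on the closed unit disk. The value $\Psi(\zeta_0)$ is purely imaginary, with modulus at least $(H-\pi/2)/(H+\pi/2)\ge1-\tau$.

Define $L>0$ by $m^2+L^2=(1-3\tau)^2M^2$, and set $b=(1+2\tau)m+L\Psi$. The claims on $\re b$ are immediate. On the disk,
\[
|b|\le\sqrt{m^2+L^2}+2\tau m+\tau L\le(1-\tau)M .
\]
Finally, $|b(\zeta_0)|\ge(1-\tau)\sqrt{m^2+L^2}\ge(1-4\tau)M$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Gain}: Transient growth}

We first record some facts that are also used for Lemma~\ref{Lem:Sched}. Identify a polynomial $q$ with its coefficient vector, so that $\|q\|^2$ is the mean of $|q|^2$ on the unit circle. Identify $\R^n$ with the real polynomials of degree less than $n$; then $e_1$ is the constant $1$. Let $B_0$ multiply by $b$ and discard all terms of degree at least $n$. This matrix is lower triangular with constant diagonal. By Parseval's identity and Lemma~\ref{Lem:Poly},
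\[
\langle B_0q,q\rangle\ge(m+2\gamma)\|q\|^2,\qquad\|B_0\|\le(1-\tau)M\le M-2\gamma .
\]
So $B=B_0+D$ is feasible whenever $D$ is real diagonal with distinct entries and $\|D\|\le\gamma$.

For $0<t<1$, put $\zeta_t=(1-t)\zeta_0$. Bernstein's inequality gives $|b'|\le rM$ on the unit disk. Together with Cauchy--Schwarz and $1-|\zeta_t|^2\ge t$, we obtain
\begin{align}\label{Eq:Eval}
|b(\zeta_t)-b(\zeta_0)|\le rMt,\qquad\|q\|\ge\sqrt t\,|q(\zeta_t)|\quad\text{for every polynomial }q .
\end{align}

\begin{proof}[Proof of Lemma~\ref{Lem:Gain}]
Let $\eta=hM\le2$. Since $2mh\le\eta^2/(1+\theta)$,
\[
|1-hb(\zeta_0)|^2\ge1+\eta^2\Big((1-4\tau)^2-\frac{1+2\tau}{1+\theta}\Big)\ge1+40\tau\eta^2 .
\]
As $40\tau\eta^2\le3$, this gives $|1-hb(\zeta_0)|\ge1+13\tau\eta^2$. Take $t=\tau\eta/r$. By \eqref{Eq:Eval},
\[
|1-hb(\zeta_t)|\ge1+12\tau\eta^2\ge e^{\tau\eta^2}.
\]
Let $j=\lfloor n/(2^{r+1}\eta)\rfloor$ and $q=(1-hb)^j$. Then $\|q\|\ge\sqrt t\,e^{\tau\eta^2j}$.

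The vector $(I-hB_0)^je_1$ consists of the first $n$ coefficients of $q$, so we must bound the others. The maximum principle for $z^rb(1/z)$ gives $|b|\le2^rM$ on $|z|=2$. There $|q|\le e^{2^r\eta j}\le e^{n/2}$, and Parseval's identity gives $\sum_{i\ge n}q_i^2\le4^{-n}e^n\le1$. Hence
\[
\|(I-hB_0)^je_1\|\ge\sqrt t\,e^{\tau\eta^2j}-1 .
\]
The exponent $j$ is bounded over $h\in[h_\theta,2/M]$. So for one sufficiently small $D$, the same bound holds for $B$ and all these $h$, with $-2$ in place of $-1$.

The maximum in the lemma exists because $I-hB$ has spectral radius less than $1$. It is at least $1$, from the exponent $0$. It is therefore at least
\[
\tfrac13\sqrt t\,e^{\tau\eta^2j}\ge\tfrac13e^{-4\tau}\sqrt{\tau\eta/r}\ \exp\big(\tau2^{-r-1}\eta n\big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Sched}: Products of Euler steps}

\begin{proof}
Take $t=\tau/(r\kappa)$ and $\mu=b(\zeta_t)$. Then $|\mu-b(\zeta_0)|\le\tau m$, which gives the stated bounds on $\mu$. For $h>0$ and $\eta=hM$, they imply
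\begin{align}\label{Eq:Half}
|1-h\mu|^2\ge1-0.26\eta+0.9\eta^2\ge\tfrac14(1+\eta)^2 .
\end{align}

Let $l=\lceil1/t\rceil$ and $n=rN+l$. The complex vector $(\zeta_t^i)_{0\le i<l}$ has squared norm at least $(1-e^{-2})/(2t)$. So its real part or its imaginary part has squared norm at least $1/(5t)$. Let $\omega$ be that part, normalized and padded with zeros. As a polynomial, it satisfies $|\omega(\zeta_t)|\ge(5t)^{-1/2}$.

For $k\le N$, the polynomial $\omega\prod_{j<k}(1-h_jb)$ has degree less than $n$, so nothing is discarded. By \eqref{Eq:Eval},
\[
\Big\|\prod_{j<k}(I-h_jB_0)\,\omega\Big\|\ge\frac1{\sqrt5}\prod_{j<k}|1-h_j\mu| .
\]
Replacing one factor at a time and using \eqref{Eq:Half},
\begin{align*}
\Big\|\prod_{j<k}(I-h_jB)-\prod_{j<k}(I-h_jB_0)\Big\|
&\le\frac{N\|D\|}M\prod_{j<k}(1+h_jM)\\
&\le\frac{N2^N\|D\|}M\prod_{j<k}|1-h_j\mu| .
\end{align*}
It suffices to take $\|D\|\le\min\{\gamma,\,M/(10N2^N)\}$.
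\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Class}: Checking the assumptions}

\begin{proof}
Since $s_\delta$ is $1$-Lipschitz, the only nonconstant entry of $A$ is $\sqrt a$-Lipschitz. This gives {\bf (A1)}.

Take $\delta$ small enough that $\|\ell\|\le\gamma$. The coordinate $v$ is decoupled and has drift $Mv$. In the other coordinates, writing $s'=s_\delta'(u)\in(0,1)$, the Jacobian of $g$ is
\[
G=\begin{pmatrix}m+\sigma&-\ell^\top\\-\gamma s'e_1&B\end{pmatrix},\qquad\sigma=\|\ell\|+\gamma s'\le2\gamma .
\]
Its block-diagonal part has norm at most $M-\gamma$, and its off-diagonal part has norm at most $\gamma$. This gives {\bf (A2)}. For $(p,q)\in\R\times\R^n$,
\[
\langle G(p,q),(p,q)\rangle-m(p^2+\|q\|^2)\ge\sigma p^2-\sigma|p|\,\|q\|+\gamma\|q\|^2\ge(\gamma-\sigma/4)\|q\|^2\ge0 .
\]
This gives {\bf (A3)}. The eigenvalues of $\nabla g=\nabla^2f\,(\nabla^2\phi)^{-1}$ are real, and hence lie in $[m,M]$. So
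\begin{align}\label{Eq:Sandwich}
m\nabla^2\phi\preceq\nabla^2f\preceq M\nabla^2\phi .
\end{align}
In particular $f$ is strongly convex and $e^{-f}$ is integrable.

As $\delta\to0$ we have $g(-1,0,0)\to0$, so $y^*\to(-1,0,0)$ by {\bf (A3)}. For small $\delta$ we thus have $\delta\le m/2$ and $s_\delta(-u)\le|u-u^*|+2$ for all $u$. Since $a\le m/32$,
\[
\psi''(x_1)=\delta+a\,s_\delta(-u)^2\le\frac m2+\frac m{16}\big((u-u^*)^2+4\big),
\]
which is \eqref{Eq:Psi}. Finally, $S=\E_\nu[\psi'']+\Tr Q+m\ge m$. By \eqref{Eq:Psi} and \eqref{Eq:Stat}, $S\le S/16+\frac34m+2m$, so $S\le3m$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Jump}: The effect of one overshoot}

\begin{proof}
We have $mh\le1/4$ and $a\le m/32$. The map $T$ fixes $-1$, and its slopes lie in $[\frac12,1-mh]$. So $V_k=\E(\bar u_k+1)^2$ satisfies
\[
V_{k+1}\le(1-mh)^2V_k+4ah(V_k+1)\le\big(1-\tfrac{13}8mh\big)V_k+\tfrac18mh .
\]
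This proves the first claim. Let $J_-=[-\frac32,-\frac12]$. By Chebyshev's inequality, $\Pr[\bar u_k\in J_-]\ge\frac12$ for all large $k$.

From $u\in J_-$, the next state is Gaussian, with mean in $J_-$ and variance in $[ah/2,\,9ah/2]$. Since $9\pi ah<1$, its density on $[-\frac32,2]$ is at least
\[
p:=e^{-13/(ah)} .
\]
From $u>0$, the next state is exactly $T(u)$. The interval $J=T([1,2])$ lies in $[0,2]$ and has length at least $\frac12$.

Let $t$ be uniform on $J$, and let $t'$ be independent and uniform on $J_-$. Denote by $\pi_+$ the law of $(T^{-1}(t),t)$ and by $\pi_-$ the law of $(t',t)$. Put $i=k-j-1$. Condition on the history up to time $i-1$ and on all the noises $z^w$, and suppose $\bar u_{i-1}\in J_-$. Then the law of $(\bar u_i,\bar u_{i+1})$ dominates both $p\,\pi_+$ and $\frac12p^2\pi_-$. These measures have disjoint supports, so it dominates
\[
\tfrac12p^2(\pi_++\pi_-).
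\]

Continue the chain once from $\pi_+$ and once from $\pi_-$, using the same $t$ and the same later noise. The two $\bar u$-paths agree at every time except $i$. There $\bar u_i^+\ge1$ on the first path and $\bar u_i^+=0$ on the second. By \eqref{Eq:Limit}, the two values of $\bar w_k$ differ by a vector of norm at least $h\gamma\|(I-hB)^je_1\|$. At least one of them is at least half this distance from $w$.

So the probabilities of the event in the lemma under the two continuations sum to at least $1$. Its unconditional probability is therefore at least $\frac12\cdot\frac12p^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Compare}: Comparison with the limit chain}

\begin{proof}
In this proof, constants may depend on $\alpha,m,M,\theta,B,Q$. They do not depend on $h$, on $\delta\le1$, or on the initial law.

The matrix $Q^{-1/2}BQ^{1/2}$ is symmetric, with spectrum in $[m+\gamma,M-\gamma]$. So there is $q<1$ such that $I-hB$ has norm at most $q$ with respect to $\|Q^{-1/2}\cdot\|$, for all $h\in[h_\theta,2/M]$. Under synchronous coupling, the update of $\bar u$ multiplies mean-square distances by at most $(1-mh)^2+2ah\le1-mh$. We increase $q$ so that $q^2\ge1-mh_\theta$. By Lemma~\ref{Lem:Jump} and \eqref{Eq:Limit}, $\|\bar u_k\|_{L^2}+\|\bar w_k\|_{L^2}$ is at most a constant for all large $k$.

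We have $\|\ell\|=O(\delta)$, $|s_\delta(u)-u^+|\le\sqrt{\delta/a}$, and
\[
\Big|\sqrt{\delta+a\,s_\delta(-u)^2}-\sqrt a\,u^-\Big|\le2\sqrt\delta .
\]
Put $U_k=\|u_k-\bar u_k\|_{L^2}$ and $V_k=\|Q^{-1/2}(w_k-\bar w_k)\|_{L^2}$. Comparing \eqref{Eq:gA} with \eqref{Eq:Limit}, we get for all large $k$
\[
U_{k+1}\le qU_k+C_1\sqrt\delta\,(1+U_k+V_k),\qquad V_{k+1}\le qV_k+C_1(U_k+\sqrt\delta).
\]
Then $Z_k=U_k+\frac{1-q}{2C_1}V_k$ satisfies
\[
Z_{k+1}\le\Big(\frac{1+q}2+C_2\sqrt\delta\Big)Z_k+C_2\sqrt\delta .
\]
If $C_2\sqrt\delta\le(1-q)/4$, then $\limsup_kZ_k\le4C_2\sqrt\delta/(1-q)$.
\end{proof}

\section{Exact Simulation of the Noise on the Example}\label{App:AC}

\begin{proof}[Proof of Proposition~\ref{Prop:AC}]
We work with the pair \eqref{Eq:Pair} before rescaling, and bound the three blocks in turn. Note that $mh\le1/8$.

Let $D_\phi$ be the Bregman divergence, let $x^*=\nabla\phi^*(y^*)$, and put $V(y)=D_\phi(x^*,x)=D_{\phi^*}(y,y^*)$. Let $x^+$ be the mirror descent step from $x$, with $h\le1/M$. By \eqref{Eq:Sandwich} and the three-point identity, as in \citet{LFN18},
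\[
0\le h\big(f(x^+)-f(x^*)\big)\le(1-mh)D_\phi(x^*,x)-D_\phi(x^*,x^+).
\]
The diffusion step increases $\E V$ by at most $hd$, by It\^o's formula and $\Tr(AA^\top\nabla^2\phi^*)=d$. Hence $\limsup_k\E V(y_k)\le d/m$. Since $\|Q\|\le m/d$, we have $V(y)\ge d\|w-w^*\|^2/(2m)$. Therefore
\[
\limsup_k\E\|w_k-w^*\|^2\le2 .
\]

By \eqref{Eq:gA} and $\|\ell\|\le m$, after a mirror descent step the first coordinate is within $(1-mh)|u-u^*|+mh\|w-w^*\|$ of $u^*$. By \eqref{Eq:Psi}, the diffusion step multiplies $\E(u-u^*)^2+12$ by at most $e^{mh/8}$. Using convexity of the square, $X_k=\E(u_k-u^*)^2+12$ satisfies
\[
X_{k+1}\le e^{mh/8}\Big((1-mh)X_k+mh\big(\E\|w_k-w^*\|^2+12\big)\Big).
\]
Since $e^{mh/8}(1-mh)\le1-\frac34mh$, we get $\limsup_kX_k\le20$.

The last coordinate has limiting second moment $2m/(M(2-hM))\le1/4$. Altogether $\limsup_k\E\|y_k-y^*\|^2\le11\le11S/m$. By \eqref{Eq:Stat}, the asymptotic distance to the target is at most $(\sqrt{11}+1)\sqrt{S/m}\le5\sqrt{S/m}$.
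\end{proof}

\end{document}
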